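# Self-Directed Mistake Bounds and Multiclass Regret for Bounded-Cut Graph Labelings Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner predicts the label of every vertex of a known graph, in an order of its choice, and sees the truth after each prediction. Zhou (2026) studied this game for labelings of bounded cut cost and proved several NP-hardness results. She left open the complexity of agnostic regret on unweighted graphs with three or more labels. We classify both the realizable and the agnostic problem, for deterministic learners on connected simple unweighted graphs and every fixed palette.

The minimax mistake bound is PSPACE-complete, already with two labels and under each of the three access protocols. Agnostic regret is $\Pi_2^p$-complete with two labels and PSPACE-complete with three or more. The multiclass proof expresses the attainment of a regret bound as a list-coloring game. The same game shows that every palette of size at least three can be the first from which agnostic regret is constant. Finally, assuming the Small-Set Expansion Hypothesis, the mistake bound is NP-hard to approximate within any constant factor below four.

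**Keywords:** self-directed learning; bounded cuts; agnostic regret; PSPACE-completeness; list coloring; hardness of approximation.

## 1 Introduction

Suppose that a reviewer will check a map one region at a time, while an assistant selects each region and proposes its category. Before work begins, the reviewer would like to know how many corrections the best assistant could require. When the map has few boundaries between categories, Zhou (2026) answers this question by explicit formulas on several graph families. For regret with two categories, she gives a single min–max formula valid on every graph. How far can such formulas extend?

Let $G=(V,E,w)$ be a connected graph, let $\gamma\ge0$ be a budget, and write $[q]=\{0,\ldots,q-1\}$ for the palette. The *cut cost* $C_G(h)$ of $h:V\to[q]$ is the total weight of its bichromatic edges. We call $h$ *feasible* if $C_G(h)\le\gamma$. A deterministic policy $A$ repeatedly selects an unqueried vertex, predicts its label, and observes the response, until no vertex remains. It makes $M(A,y)$ mistakes on the response word $y$. The *mistake bound* and the *agnostic regret* are

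$$m_q=\min_A\max_{h\text{ feasible}}M(A,h),\qquad R_q=\min_A\ \max_{y\in[q]^V}\ \max_{h\text{ feasible}}\big(M(A,y)-d(y,h)\big),$$

where $d$ is Hamming distance.

A policy is *connected-prefix* if each query after the first has a queried neighbor. It is *neighbor-anchored* if it also predicts the label of such a neighbor. The corresponding mistake bounds satisfy

$$m_2\le m_q\le V^{(q)}_{\rm conn}\le V^{(q)}_{\rm anch}. \tag{1}$$

The *decision problem* for any of these quantities has a fixed palette. Its input is a connected simple unweighted graph and nonnegative integers $\gamma,t$, and it asks whether the quantity is at least $t$.

**Why learner-chosen order obstructs a reduction.** The usual proof that a game is PSPACE-hard makes the players assign variables in a prescribed sequence. A self-directed learner can instead inspect the adversary's variables before assigning its own. The agnostic game adds a second difficulty. Cliques can simulate heavy edges for a comparator, but the responses on a clique need not be constant. We handle the first difficulty by splitting each adversarial move into shares. We use the second to our advantage: an odd clique acts as a vertex with a list of two labels.

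### Main results

All results concern deterministic learners and connected simple unweighted graphs.

**Bounded cuts can represent any binary class given by a circuit.** Theorem 3.1 constructs, in polynomial time, a graph whose mistake bound equals that of the given class, up to a known shift and an error of at most two. Theorem 3.2 then shows that the decision problems for $m_q$, $V^{(q)}_{\rm conn}$ and $V^{(q)}_{\rm anch}$ are PSPACE-complete for every $q\ge2$.

**A third label raises the complexity of regret.** The decision problem for $R_2$ is $\Pi_2^p$-complete (Theorem 5.1). For every $q\ge3$ it is PSPACE-complete (Theorem 4.7). The latter answers the question at the end of Section 6.3 of Zhou (2026).

**Agnostic regret has no universal stabilization palette.** Zhou proves that $R_q$ is constant for $q\ge|V|+1$. For every $k\ge3$, Theorem 4.5 gives a graph on $O(k^6)$ vertices whose regret becomes constant exactly at palette $k$.

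**Approximation is conditionally hard.** Under the Small-Set Expansion Hypothesis, each of the three mistake bounds is NP-hard to approximate within any constant factor below four (Theorem 3.3). This is our only conditional theorem.

### Relation to prior work

**Bounded-cut learning.** Self-directed learning was developed by Goldman and Sloan (1994). Recent treatments include Devulapalli and Hanneke (2024) and, on graphs, Sokolov et al. (2025). To our knowledge, the strongest earlier lower bounds for our problems are the NP- and coNP-hardness results of Zhou (2026). They cover $m_2$ and $R_2$ on unweighted graphs, and $R_q$ on weighted graphs. We reuse three of her ideas: replacing vertices by cliques, restricting a vertex to two labels by joining it to two anchors, and predicting coordinates in pairs.

**Complexity of learning parameters and codes.** For classes given by circuits, M. Schaefer (1999, 2000) proved $\Sigma_3^p$-completeness of the VC dimension and PSPACE-completeness of the mistake bound under adversarial order. Manurangsi and Rubinstein (2017) study approximation for explicitly listed classes. The covering radius of linear codes is $\Pi_2^p$-complete (McLoughlin, 1984). These results do not concern classes defined by a cut budget.

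**Sources of the gadgets.** Formula games with unordered moves were studied by T. Schaefer (1978) and Ahlroth and Orponen (2012). Parity shares come from secret sharing. Triangles are the standard Max-Cut encoding of not-all-equal constraints (Papadimitriou, 1994). The list assignments on $K_{3,3}$ and $K_{2,4}$ are classical (Erdős et al., 1980), and Section 5 uses the clause graph of Karp (1972). Breaking a non-expanding set into singletons is the idea behind the factor-two hardness of Minimum $k$-Cut in Manurangsi (2018).

Section 2 collects the common tools. Section 3 treats the realizable game, and Sections 4 and 5 treat multiclass and binary regret.

## 2 Circuits, cuts, and unordered play

Write $v(\mathcal C)$ for the free-order mistake bound of a nonempty binary class $\mathcal C$. It is monotone under inclusion, and $v(\{0,1\}^d)=d$. Parallel edges are always merged by adding their weights. We use three published facts.

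**Proposition 2.1** (Zhou, 2026, Lemma 2.2, Proposition 3.3 and Theorem 6.2)**.**

*(a) For classes on disjoint coordinates, $v(\mathcal C\times\mathcal C')=v(\mathcal C)+v(\mathcal C')$.*

*(b) A connected graph with positive integer weights and integer budget can be converted into a connected simple unweighted graph with the same $m_q$, $V^{(q)}_{\rm conn}$ and $V^{(q)}_{\rm anch}$ for every $q$. The conversion takes time polynomial in the number of vertices, the budget and the largest weight.*

*(c) $R_2=|V|-\max_{y\in\{0,1\}^V}\min_{h\text{ feasible}}d(y,h)$.*

**Proposition 2.2.** *The decision problems for $m_q$, $V^{(q)}_{\rm conn}$, $V^{(q)}_{\rm anch}$ and $R_q$ are in PSPACE. The one for $R_2$ is in $\Pi_2^p$.*

*Proof.* Each game lasts $|V|$ rounds, so its tree can be evaluated depth first in polynomial space. In the realizable games, give infeasible terminal words the value $-\infty$. In the agnostic game, enumerate the comparators at each leaf. By Proposition 2.1(c), $R_2\ge t$ means that every word has a feasible word within distance $|V|-t$. □

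### 2.1 Evaluating a circuit by a maximum cut

**Lemma 2.3.** *Given a circuit computing $F:\{0,1\}^I\to\{0,1\}$, one can construct in polynomial time an integer $B$ and a loopless multigraph $H$ on $\{o\}\sqcup I\sqcup Y$, with $Y\ne\varnothing$, as follows. Every binary labeling of $H$ costs at most $B+1$. If $o$ has label $0$ and $I$ has labels $x$, the maximum cost over binary labelings of $Y$ is $B+F(x)$.*

*Proof.* Rewrite the circuit using NOT gates and NAND gates with two distinct inputs, so that the output is a gate. Let $Y$ be the set of gates. For a NOT gate $c$ with input $a$, add the edge $ac$. For a NAND gate $c$ with inputs $a,b$, add the triangles $oac$, $obc$ and $abc$.

A binary triangle costs $0$ if it is monochromatic and $2$ otherwise. When $o=0$, the three triangles are all nonmonochromatic exactly when $c=\neg(a\wedge b)$. Let $B$ be the number of NOT gates plus six times the number of NAND gates. The edges so far always cost at most $B$. When $o=0$, they cost $B$ exactly when every gate is evaluated correctly.

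Finally, join the output gate to $o$. The correct evaluation now costs $B+F(x)$, and any other costs at most $B$. □

### 2.2 The box game

A *box game* consists of a set of boxes and a predicate $\Pi$ given by a circuit. In each round the learner opens an unopened box $b$ and announces a bit $\alpha_b$. The adversary replies with a bit $\beta_b$. When all boxes are open, the learner wins if $\Pi(\alpha,\beta)=1$.

**Lemma 2.4.** *Deciding the winner of a box game is PSPACE-hard, even if $\Pi$ is not identically one.*

*Proof.* It is PSPACE-hard to evaluate $\exists\xi_1\forall\eta_1\cdots\exists\xi_n\forall\eta_n\,\psi(\xi,\eta)$ with $n\ge2$ (Stockmeyer and Meyer, 1973). Take a box $(i,j)$ for each $1\le i\le j\le n$. Let $\Pi=1$ exactly when the bits $\alpha_{ij}$ of each row $i$ have a common value $\xi_i$, and $\psi(\xi,\eta)$ holds for

$$\eta_j=\beta_{1j}\oplus\cdots\oplus\beta_{jj}.$$

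Row $1$ can be inconsistent, so $\Pi$ is not identically one.

If the formula is true, the learner opens the rows in increasing order. Before row $i$, the values $\eta_1,\ldots,\eta_{i-1}$ are determined. It can therefore use the winning value of $\xi_i$ throughout that row.

If the formula is false, let $\sigma_j(\xi_1,\ldots,\xi_j)$ be the winning choice of $\eta_j$. The adversary replies $0$ except at the last box opened in each column. At the last box of column $j$ it knows $\alpha_{1j},\ldots,\alpha_{jj}$, and it makes the column parity equal to $\sigma_j(\alpha_{1j},\ldots,\alpha_{jj})$. At the end, either a row is inconsistent or $\psi$ is false. □

## 3 The realizable value

### 3.1 Representing an arbitrary binary class

**Theorem 3.1.** *Given a circuit recognizing a nonempty class $\mathcal C\subseteq\{0,1\}^m$, one can construct in polynomial time a connected simple unweighted graph, an integer budget and an integer $K$ such that, for every $q\ge2$,*

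$$K+v(\mathcal C)\le m_2\le V^{(q)}_{\rm anch}\le K+v(\mathcal C)+2.$$

*Proof.* The construction rewards the adversary with $K$ extra mistakes when its input word lies in $\mathcal C$. Otherwise it forfeits more than $m$ of them.

Apply Lemma 2.3 with $F^{-1}(0)=\mathcal C$. Let $\Delta$ be the maximum degree of $H$, counting multiplicities, and put $T=m\Delta+1$. Replace each gate by $T$ copies, keeping one copy of $o$ and of each input. Replace each edge by the complete bipartite graph between the copies of its ends, with total weight $T^2$ divided equally. Call this graph $H'$. Its weights are integers, and its set $Y'$ of gate copies has size $K:=T|Y|>m$.

The cost of a labeling of $H'$ is $T^2$ times the expected cost in $H$ when each gate independently takes the label of a uniformly random copy. For $o=0$ and input $x$, the maximum binary cost is therefore $T^2(B+F(x))$. Each gate copy has weighted degree at most $T\Delta$. Hence

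$$\text{relabeling at most $m$ gate copies changes the cost by less than }T^2. \tag{2}$$

Add a vertex $o'$ and a unit edge $oo'$. Join every vertex of $I\cup Y'$ to both $o$ and $o'$ by additional edges of weight $W=T^2B+2$. Use the budget

$$\gamma=(m+K)W+T^2B+1<(m+K+1)W.$$

*Lower bound.* Every binary labeling with $o=0$, $o'=1$ and input word in $\mathcal C$ is feasible. These labelings form a copy of $\mathcal C\times\{0,1\}^K$, whose value is $v(\mathcal C)+K$.

*Upper bound.* Query $o$, and then query $o'$ while copying the label of $o$. This costs at most two mistakes. Every remaining vertex is adjacent to both, so either observed label is an anchored prediction from now on.

If the two labels agree, predict that label everywhere. Each further mistake accounts for cut weight $2W$, so there are at most $(m+K)/2\le K$ of them.

If the labels differ, rename them $0$ and $1$, respectively. Each remaining vertex pays at least $W$ on its two additional edges, and pays $2W$ if it uses a third label. The target is therefore binary and costs at most $T^2B$ in $H'$. Run an optimal policy for $\mathcal C$ on $I$, continuing arbitrarily if the responses become inconsistent with $\mathcal C$. Let $x$ be the word revealed.

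If $x\in\mathcal C$, at most $v(\mathcal C)+K$ mistakes occur on $I\cup Y'$. Otherwise some labeling $a$ of $Y'$ gives cost $T^2(B+1)$. By (2), the target differs from $a$ at more than $m$ gate copies. Predicting the complement of $a$ is correct at all of those copies, so fewer than $K$ mistakes occur on $I\cup Y'$.

The weights and budget are polynomially bounded. Proposition 2.1(b) completes the construction. □

### 3.2 Exact evaluation

**Theorem 3.2.** *For every fixed $q\ge2$, the decision problems for $m_q$, $V^{(q)}_{\rm conn}$ and $V^{(q)}_{\rm anch}$ are PSPACE-complete.*

*Proof.* Take a box game from Lemma 2.4 with $k$ boxes. Represent each box by seven binary coordinates: a center and two groups $P_0,P_1$ of three leaves. The box is *valid* if exactly one leaf differs from the center. In that case, decode $\alpha$ as the center label and $\beta$ as the index of the group containing that leaf. Let $\mathcal C$ consist of the words whose boxes are all valid and whose decoding has $\Pi=0$. This class is nonempty and is recognized by a circuit of polynomial size.

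Suppose the adversary wins the box game. At the first query in a box, it gives the response $\alpha$ opposite to the prediction. It treats the box as opened with bit $\alpha$, computes its winning reply $\beta$, and selects two unqueried leaves of $P_\beta$. The other five coordinates receive label $\alpha$. The selected leaves receive opposite labels, chosen so that the first prediction among them is wrong. The box decodes to $(\alpha,\beta)$ and causes two mistakes. Thus $v(\mathcal C)\ge2k$.

Suppose the learner wins. To open a box with bit $\alpha$, it queries the center and predicts $1-\alpha$. It then predicts the observed center label on all six leaves and reads $\beta$. If a center prediction is ever correct, it processes the remaining boxes in the same way with arbitrary bits. Each box costs at most two mistakes. A total of $2k$ would require every center prediction to be wrong. The target would then decode to a play of the winning strategy, so it would not belong to $\mathcal C$. Thus $v(\mathcal C)\le2k-1$.

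Apply Theorem 3.1 to $\mathcal C\times\mathcal C\times\mathcal C$. By Proposition 2.1(a) and (1), all three graph values are at least $K+6k$ in the first case and at most $K+6k-1$ in the second. Membership is Proposition 2.2. □

### 3.3 Approximation

We use the Small-Set Expansion Hypothesis for regular weighted graphs (Raghavendra and Steurer, 2010; Raghavendra et al., 2012). For a rational symmetric doubly stochastic $n\times n$ matrix $Q$, put $Q(U,U')=\mathbf1_U^\top Q\mathbf1_{U'}$. The hypothesis states that for every $\eta>0$ there is $\delta>0$ such that, with $s=\delta n$ an integer, it is NP-hard to distinguish the following cases.

- **Yes:** some set $S$ of size $s$ has $Q(S,S)\ge(1-\eta)s$.
- **No:** every set $S$ of size $s$ has $Q(S,S)\le\eta s$.

**Theorem 3.3.** *Assume the Small-Set Expansion Hypothesis. For every fixed $q\ge2$, it is NP-hard to approximate any of $m_q$, $V^{(q)}_{\rm conn}$ and $V^{(q)}_{\rm anch}$ on connected simple unweighted graphs within a constant factor smaller than four.*

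*Proof.* Let $1/\varepsilon\ge4$ be an integer and take $\eta=\varepsilon^5/9$. Discarding instances of bounded size, assume $s\ge1/\varepsilon$. Put $\Lambda=4n/\varepsilon$. Join distinct indices $u,v$ with weight $\lfloor\Lambda(Q^2)_{uv}\rfloor$, omitting zero weights. Join a new vertex $o$ to every index with weight $\varepsilon\Lambda=4n$. Set $\gamma=\Lambda s(1/4+2\varepsilon)$.

Before rounding, the weight between a set $U$ of indices and the other indices is

$$\Lambda\big(|U|-\|Q\mathbf1_U\|^2\big). \tag{3}$$

*Yes case.* Every $U\subseteq S$ has $Q(U,S)\ge\max\{0,|U|-\eta s\}$. By Cauchy–Schwarz,

$$\|Q\mathbf1_U\|^2\ge Q(U,S)^2/s\ge|U|^2/s-2\eta s.$$

The indicator labeling of $U$ thus costs at most $\Lambda(s/4+2\eta s+\varepsilon s)\le\gamma$. The feasible class contains the full cube on $S$, so $m_2\ge s$.

*No case.* Query $o$ and then copy its label everywhere. This policy is anchored and makes at most $1+|U|$ mistakes, where $U$ is the set of vertices labeled differently from $o$. The edges at $o$ give $|U|\le s/\varepsilon$.

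The entries of $Q\mathbf1_U$ lie in $[0,1]$ and sum to $|U|$. Hence the set $U'$ of indices whose entry is at least $\varepsilon^2$ has size at most $s/\varepsilon^3$. Divide $U$ and $U'$ into at most $3/\varepsilon$ and $3/\varepsilon^3$ pieces, respectively, each of size at most $\lfloor s/2\rfloor$. Any two pieces lie in a set of size $s$. Therefore $Q(U,U')\le9\eta s/\varepsilon^4=\varepsilon s$, and

$$\|Q\mathbf1_U\|^2\le\varepsilon^2|U|+Q(U,U')\le2\varepsilon s.$$

Rounding reduces (3) by at most $n|U|$, which the edges at $o$ more than replace. Feasibility now gives $\Lambda(|U|-2\varepsilon s)\le\gamma$. Consequently $V^{(q)}_{\rm anch}\le(1/4+5\varepsilon)s$.

Apply Proposition 2.1(b) and (1), and choose $\varepsilon$ sufficiently small. □

## 4 Multiclass agnostic regret

### 4.1 Odd cliques and the list game

**Definition 4.1.** Let $J$ be a graph with positive integer weights and integer budget $\gamma\ge0$. Partition its vertices as $X\sqcup Z$, where $X$ is independent. The *list game* on palette $[q]$ has three stages.

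1. The adversary gives each $z\in Z$ a list $L_z\subseteq[q]$ of two labels.
2. Until $X$ is labeled, the learner selects an unlabeled vertex of $X$ and vetoes one label. The adversary assigns that vertex any other label.
3. The learner labels each $z\in Z$ from $L_z$.

The adversary wins if the resulting labeling costs at most $\gamma$.

**Lemma 4.2.** *Suppose $J$ is connected and has an edge. Let $N$ be the sum of $\gamma$ and the largest weight. Replace every $z\in Z$ by a clique on $2N+1$ vertices, keep the vertices of $X$, and realize each edge of weight $w$ by $w$ distinct edges. The result is connected, simple and unweighted. For every $q\ge2$, its regret at budget $\gamma$ satisfies*

$$R_q\le R^*:=|X|+(N+1)|Z|,$$

*with equality exactly when the adversary wins the list game on $[q]$.*

*Proof.* Each edge of $J$ has an end in $Z$, so enough distinct edges are available. A nonconstant clique costs at least $2N>\gamma$. The feasible comparators are therefore exactly the feasible labelings of $J$, extended constantly over the cliques.

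If $p_v$ is the prediction at $v$, the regret against $h$ is

$$M(A,y)-d(y,h)=\sum_v\big(\mathbf1\{y_v=h_v\}-\mathbf1\{y_v=p_v\}\big).$$

Call the summand the *score* of $v$.

*Upper bound.* In every clique, first query $2N$ vertices in pairs, predicting the first response of each pair at its second vertex. If the responses agree, the second vertex scores at most zero. If they differ, $h$ agrees with at most one of them. A pair thus scores at most one, and can score one only if the label of $h$ occurs among its responses. The remaining $|X|+|Z|$ vertices score at most one each. Hence $R_q\le R^*$.

*The learner wins the list game.* After querying the pairs, let $L_z$ be a two-label set containing the responses of the first pair in clique $z$. Follow the winning strategy for these lists on $X$, using its vetoes as predictions. If one of these predictions is correct, that vertex scores at most zero and the regret is below $R^*$.

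Otherwise the strategy supplies labels $g(z)\in L_z$ that, together with the responses on $X$, exceed the budget. At the last vertex of clique $z$, predict the member of $L_z$ other than $g(z)$. A comparator with total score $R^*$ must score one on every pair and every remaining vertex. It therefore agrees with the responses on $X$. Its label on clique $z$ lies in $L_z$ and differs from the last prediction, so it equals $g(z)$. Such a comparator is infeasible, and $R_q<R^*$.

*The adversary wins the list game.* Against any policy, answer queries in $X$ by the winning strategy, treating predictions as vetoes. Answer every query in clique $z$ incorrectly with a label of $L_z$. One of those two labels, say $g(z)$, occurs at least $N+1$ times. The labeling given by $g$ and the responses on $X$ is feasible, since the strategy wins against every third-stage choice. All predictions are wrong, so its score is at least $R^*$. □

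### 4.2 Controlling the lists

We say that two vertices of $Z$ are *tied* if the adversary is required to give them the same list.

**Lemma 4.3** (Enforcing ties)**.** *Consider a list game with budget $\gamma$ and $t$ tied pairs. For each pair, add a private vertex to $Z$ and a triangle on it and the pair, with edge weights $W=\gamma+1$. Raise the budget to $\gamma+2tW$. The resulting list game, without ties, has the same winner on every palette.*

*Proof.* Whatever labels a pair receives, the learner can label its private vertex so that the triangle costs at least $2W$. If all three lists agree, the triangle cannot cost more. The two games are therefore equivalent when the adversary respects the ties.

If some pair has different lists, Hall's theorem gives its triangle three distinct labels. Using the private vertices of the other triangles, the learner obtains cost at least $(2t+1)W$, which exceeds the budget. □

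**Lemma 4.4** (Two list tests)**.** *Consider labelings chosen from lists of size two.*

*(a) Give each side of $K_{3,3}$ the lists $L_1,L_2,L_3$. The maximum cut cost is $8$ if they are the three pairs in a set of three labels, and $9$ otherwise.*

*(b) On $K_{2,4}$, the maximum cut cost is always at least $7$. It is $8$ if the lists of the two degree-four vertices intersect. If those lists are disjoint, the other lists can be chosen to make it $7$.*

*Proof.* For (a), view the lists as edges on the set of labels. Unless they form a triangle, this graph is bipartite. The two sides of $K_{3,3}$ can then take labels from opposite parts, giving cost $9$.

If the lists are $\{0,1\},\{0,2\},\{1,2\}$, each side uses at least two of the three labels, so some edge is monochromatic. The choices $(0,0,2)$ and $(1,2,1)$ give cost $8$.

For (b), give the degree-four vertices labels $a,b$. A degree-two vertex can cut both its edges unless its list is $\{a,b\}$, in which case it cuts one. If $a=b$ is available, the cost is $8$. Otherwise there are four distinct choices of $\{a,b\}$, and some choice is the list of at most one degree-two vertex. Assigning the four choices as the four lists makes the maximum exactly $7$. □

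### 4.3 Agnostic stabilization thresholds

**Theorem 4.5.** *For every $k\ge3$, there are a connected simple unweighted graph on $O(k^6)$ vertices and an integer budget such that $R_{k-1}<R_k=R_q$ for all $q\ge k$.*

*Proof.* We construct a tied list game with $X=\varnothing$. Take reference vertices $r_1,\ldots,r_t$, where $t=k/2$ for even $k$ and $t=(k+3)/2$ for odd $k$.

If $k$ is odd, add a copy of $K_{3,3}$ and tie the $i$th vertex of each side to $r_i$. For each pair $i<j$, except those within $\{1,2,3\}$ when $k$ is odd, add a copy of $K_{2,4}$ and tie its degree-four vertices to $r_i$ and $r_j$. All copies are disjoint and have unit weights. The budget is their total number of edges minus the number of copies.

By Lemma 4.4, the learner can always cut all but one edge of each copy. The adversary therefore wins exactly when it prevents a full cut in every copy. For even $k$, this requires $k/2$ disjoint reference lists. For odd $k$, it requires the three pairs in one three-label set, together with $(k-3)/2$ lists disjoint from that set and from each other. Such reference lists also suffice. Hence the adversary wins exactly when $q\ge k$.

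Lemma 4.3 produces a connected graph with $O(k^2)$ vertices, weights $O(k^2)$ and budget $O(k^4)$. Now apply Lemma 4.2. □

### 4.4 Hardness with three or more labels

For $\mathcal D\subseteq\{0,1,2\}^X$, the *veto game* is the second stage of Definition 4.1 on three labels. The adversary wins if the final word belongs to $\mathcal D$. In the next reduction, the learner conveys a bit by choosing which of two coordinates to query first.

**Lemma 4.6.** *Deciding the winner of a veto game, with $\mathcal D$ given by a circuit, is PSPACE-hard.*

*Proof.* Represent each box of a box game by two coordinates $u,v$, and decode $(\alpha,\beta)$ by the following table.

| | $v=0$ | $v=1$ | $v=2$ |
|---|---|---|---|
| $u=0$ | $(1,0)$ | $(0,0)$ | $(0,0)$ |
| $u=1$ | $(0,1)$ | $(1,1)$ | $(0,1)$ |
| $u=2$ | $(1,0)$ | $(1,1)$ | void |

Let $\mathcal D$ consist of the words that contain a void box or decode to a play with $\Pi=0$.

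Suppose the learner wins the box game. To announce $\alpha=0$, it vetoes $2$ at $u$, receives a bit $\beta$, and vetoes $\beta$ at $v$. To announce $\alpha=1$, it vetoes $2$ at $v$, receives $\beta$, and vetoes $1-\beta$ at $u$. In both cases the box decodes to $(\alpha,\beta)$. The final word is outside $\mathcal D$.

Suppose the adversary wins. When a box is first touched, let $\beta_0,\beta_1$ be its winning replies to the announcements $0,1$, given the openings recorded so far. Call a row or column *good for $\alpha$* if at least two of its entries are $(\alpha,\beta_\alpha)$ or void. Row $\beta_0$ is good for $0$, and row $2$ is good for $1$. Column $\beta_1$ is good for $1$, and column $2$ is good for $0$.

Whichever coordinate is selected, the adversary thus has two answers giving a good line. It takes one that is not vetoed and records the corresponding opening $(\alpha,\beta_\alpha)$. When the other coordinate is selected, at least one of the two good entries is available. At the end, either some box is void or the word decodes to the recorded winning play. It belongs to $\mathcal D$ in both cases. □

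**Theorem 4.7.** *For every fixed $q\ge3$, the decision problem for $R_q$ is PSPACE-complete.*

*Proof.* We turn a veto game on $\mathcal D\subseteq\{0,1,2\}^X$ into a tied list game. Each vertex of $Z$ has a *type*, one of $\{0,1\},\{0,2\},\{1,2\}$. We first assume that lists equal types, and then enforce this up to renaming labels.

*Reading the word.* For each $x\in X$, add vertices $a_x,a'_x$ of type $\{0,1\}$, a vertex $b_x$ of type $\{1,2\}$, and a vertex $b'_x$ of type $\{0,2\}$. Add the unit triangles $xa_xb_x$ and $xa'_xb'_x$. If $x$ has label $0$, $1$ or $2$, both triangles can be properly colored, and doing so forces

$$(a_x,a'_x)=(1,1),\quad(0,0),\quad(0,1),$$

respectively. Call this pair the *code* of the label. If $x$ has any other label, there is a proper coloring with $(a_x,a'_x)=(1,0)$ and $b_x=b'_x=2$. This pair is not a code.

*Testing membership.* Apply Lemma 2.3 with inputs $a_x,a'_x$, where $F=0$ exactly on the codes of words in $\mathcal D$. Give all vertices of $H$ type $\{0,1\}$. Add a unit triangle on $o$ and two new vertices of type $\{1,2\}$. It can be properly colored exactly when $o=0$. Call the graph constructed so far the *core*, and put

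$$\gamma_0=3(2|X|+1)+B.$$

For $y\in[q]^X$, we claim that

$$y\in\mathcal D\iff\text{every extension of $y$ respecting the types costs at most $\gamma_0$ in the core.} \tag{4}$$

Let $y\in\mathcal D$. If the $2|X|+1$ triangles outside $H$ are all properly colored, then $o=0$ and the inputs encode $y$, so $H$ costs at most $B$. Otherwise those triangles lose at least one edge, and $H$ costs at most $B+1$. Conversely, if $y\notin\mathcal D$, the triangles can be properly colored with inputs on which $F=1$. Lemma 2.3 then gives total cost $\gamma_0+1$. This proves (4).

*Enforcing the types.* Add a disjoint $K_{3,3}$ with edge weights $W=\gamma_0+1$, having one vertex of each type on each side. Tie every vertex of $Z$ outside its left side to the left vertex of the same type. Use budget $\gamma_0+8W$.

If the three reference lists are not the pairs in a three-label set, Lemma 4.4(a) gives the learner cost $9W$, and it wins. Otherwise a renaming of labels makes every list equal to its type. The learner obtains exactly $8W$ from $K_{3,3}$, independently of its choices in the core. By (4), the adversary then wins exactly when the second stage ends in $\mathcal D$. Additional labels do not affect the winner: assigning one loses for the adversary, and vetoing one leaves all of $0,1,2$ available.

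The set $X$ is independent, and enforcing the ties by Lemma 4.3 makes the graph connected. All weights and the budget are polynomially bounded. Lemma 4.2 therefore gives, in polynomial time, an unweighted instance with $R_q\ge R^*$ exactly when the adversary wins the veto game. Lemma 4.6 and Proposition 2.2 finish the proof. □

## 5 Binary agnostic regret

With two labels, Proposition 2.1(c) reduces the game to two quantifiers. The resulting upper bound is attained.

**Theorem 5.1.** *The decision problem for $R_2$ is $\Pi_2^p$-complete.*

*Proof.* Deciding $\forall\xi\,\exists\eta\,\psi(\xi,\eta)$ for a 3-CNF formula $\psi$ is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). By adding tautologies such as $\xi_i\vee\bar\xi_i\vee\xi_i$, assume that every universal variable occurs, and occurs equally often with each sign. Let $\psi$ have $k\ge2$ clauses and $\ell=3k$ literal occurrences.

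*Construction.* The graph has three parts.

- The set $X$ has one vertex for each occurrence. Two are adjacent if they belong to different clauses and are not complementary. Let $d_x$ be the degree of $x$ within $X$.
- Each universal variable has a copy of $K_{\ell,\ell}$, with marked vertices $\xi_i$ and $\bar\xi_i$ on opposite sides. Join each occurrence of a universal literal to the marked vertex of that name. Put $u_x=1$ for these occurrences and $u_x=0$ for the others.
- The set $O$ is independent and has $D$ vertices. Join $x\in X$ to all but $c_x=\ell-d_x+u_x$ of them, with the omitted sets pairwise disjoint.

For an assignment $\xi$, let $y_\xi$ be $0$ on $X$ and $1$ on $O$. Let it color each $K_{\ell,\ell}$ properly, giving the marked vertices their truth values. Since signs are balanced, its cost $c^*$ is independent of $\xi$. Set

$$\gamma=c^*-k(D-\ell)-k(k-1)=2kD+\rho,$$

where $\rho$ does not depend on $D$. Let $E_0$ count the edges not incident to $O$, and choose

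$$D=E_0+|\rho|+k\ell+\sum_xc_x+1.$$

The graph is connected, simple, unweighted and of polynomial size.

Write $y^S$ for $y$ flipped on $S$. For a $k$-set $S\subseteq X$, let $e(S)$ count its internal edges, and let $f(S)$ count its universal literals that are false under $\xi$. Then

$$C_G(y_\xi^S)=c^*-\sum_{x\in S}(D-c_x-d_x+u_x)-2e(S)+2f(S)=\gamma+2\Big(\tbinom k2-e(S)\Big)+2f(S).$$

Thus $y_\xi^S$ is feasible exactly when $S$ is a clique with no false universal literal. Such a set exists exactly when $\psi(\xi,\cdot)$ is satisfiable.

*The formula is false.* Choose $\xi$ with $\psi(\xi,\cdot)$ unsatisfiable, and let $h$ be within distance $k$ of $y_\xi$. If $h$ changes $k$ vertices of $X$, it is infeasible by the preceding calculation. Otherwise at least $2k+1$ vertices of $X$ and $D-k$ vertices of $O$ retain their labels. Then

$$C_G(h)\ge(2k+1)(D-k)-\sum_xc_x>\gamma.$$

No feasible word is within distance $k$ of $y_\xi$.

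*The formula is true.* Let $y$ be any binary word. Complementation preserves cost, so assume that at least half of $X$ has label $0$.

If $y$ is nonconstant on $X$, flip at most $k$ zeros so that each label occurs at most $2k-1$ times in $X$. This is possible because $\lceil3k/2\rceil\le2k-1$. The new word costs at most $(2k-1)D+E_0\le\gamma$.

If $y$ is zero on $X$, choose $\xi$ so that $y_\xi$ agrees with $y$ on every copy of $K_{\ell,\ell}$ that $y$ colors properly. Choose a $k$-set $S\subseteq X$ with $y_\xi^S$ feasible. We compare $y^S$ with $y_\xi^S$, which agree on $X$.

Each vertex of $O$ has at least $2k-1$ neighbors labeled $0$ and at most $k$ labeled $1$. Its contribution is therefore largest under the label $1$ that $y_\xi^S$ gives it. If all copies of $K_{\ell,\ell}$ are proper, there is no other difference. Otherwise an improper copy loses at least $\ell$ cut edges, while the edges from $X$ to marked vertices gain at most $\ell$ in total. Hence $C_G(y^S)\le C_G(y_\xi^S)\le\gamma$.

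Every word is thus within distance $k$ of a feasible word exactly when the formula is true. By Proposition 2.1(c), this is equivalent to $R_2\ge|V|-k$. Membership is Proposition 2.2. □

## 6 Discussion

Zhou's radius formula expresses binary regret by two optimizations over words. Consider any formula with a bounded number of minima and maxima over strings of polynomial length, whose objective is computable in polynomial time. Its decision problem lies in the polynomial hierarchy. Unless that hierarchy equals PSPACE, Theorems 3.2 and 4.7 exclude every such formula for the realizable values and for regret with three or more labels. In this sense, binary regret is the only one of these quantities with a static description on all graphs.

### Interpretation and scope

The completeness results concern exact worst-case values, with the budget as part of the input. The constructions have large cliques and unbounded degree, so they do not address sparse spatial graphs. We make no claim about randomized learners, and the approximation lower bound depends on the Small-Set Expansion Hypothesis.

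## 7 Conclusion

A single cut budget on an unweighted graph can encode a quantified Boolean formula. In the realizable game, the learner's predictions supply the existential moves. In the multiclass agnostic game, its choice of query order supplies them, while odd cliques enforce the list constraints needed to evaluate the formula.

### Open problems

1. **Sparse graphs.** Does PSPACE-completeness persist on planar graphs or graphs of bounded degree?
2. **Approximation beyond NP.** Is it PSPACE-hard to approximate $m_2$ within some constant factor greater than one?
3. **The largest agnostic threshold.** On unweighted graphs with at most $n$ vertices, the largest first stabilization palette lies between $\Omega(n^{1/6})$ and $n+1$. What is its order of growth?
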